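\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.4in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\ds}{\textup{d}}
\newcommand{\Opt}{\textup{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Sol}{\textup{Sol}}
\newcommand{\Peel}{\textup{\textsc{Peel}}}

\begin{document}

\title{Densest At-Most-$k$ Subgraph with Perfect Predictions\\ and Many Optimal Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-augmented algorithms for the densest at-most-$k$ subgraph problem assume that the predictor describes one fixed optimal solution. A model trained on optimal solutions with ties broken at random learns their marginals instead. We ask what such a model is worth when it is perfect, meaning that it reports the exact probability that any $t$ nodes lie in a uniformly random optimal solution.

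On a graph with $n$ nodes, $m$ edges and $L$ optimal solutions, we obtain a $\frac14L^{-1/t}$ approximation in $O(m+tn)$ time. Our main result is that, under the Exponential Time Hypothesis and for every constant $t$, no polynomial-time algorithm achieves the ratio $(nL)^{-1/(t\log\log n)^c}$, where $c$ is an absolute constant. The almost-polynomial hardness known without predictions therefore survives a predictor that makes no error. Assuming $\mathrm{P}\ne\mathrm{NP}$, we also show that exact constant-order marginals of a random satisfying assignment do not help to beat $7/8$ for Max-3SAT, and we prove an analogue for every hardness threshold that comes from a local reduction.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ nodes and $m$ edges, and let $e(H)$ count the edges with both endpoints in $H\subseteq V$. The densest at-most-$k$ subgraph problem asks for a nonempty set $H$ of at most $k$ nodes that maximizes
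\[
    \ds(H)=\frac{e(H)}{|H|}.
\]
Without the size bound, the problem can be solved in polynomial time \cite{Goldberg84,Charikar00}. With the bound, it is essentially as hard to approximate as densest $k$-subgraph \cite{KhullerS09}, for which the Exponential Time Hypothesis (ETH) rules out any constant factor \cite{Manurangsi17}.

Bui, Nguyen, and Vu \cite{BuiNV25} showed that predictions can remove this obstacle. Fix an optimal solution $H^\star$, and suppose that a classifier assigns probabilities $o(v)$ with $\sum_v|o(v)-[v\in H^\star]|^p\le\epsilon|H^\star|$. Their linear-time algorithm then loses only a $2^p\cdot O(\epsilon+1/|H^\star|)$ fraction of the optimal density. They point out that tying the predictor to one fixed solution is a standard assumption that often cannot be avoided.

In this work, we study what remains when the assumption is dropped. We show that the value of a predictor then depends on the number of optimal solutions. When there are many of them, even a predictor with no error leaves the problem hard.

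\paragraph{The pitfall of averaging over optimal solutions.} Suppose that the training labels come from an exact solver that breaks ties at random. Under squared or logarithmic loss, the best possible prediction for $v$ is the probability that $v$ belongs to the solver's output. More data and a larger model can only bring us closer to this marginal. If $G$ consists of two disjoint $k$-cliques, the marginal is $1/2$ everywhere. Then $2^p\epsilon\ge2$ for every $p$, and the guarantee above is empty.

This example has an easy remedy. We commit to one node and ask the predictor again, and the conditional marginals identify a clique. One may hope that pairwise predictions, or a few rounds of conditioning, resolve the ambiguity in general. We prove that under ETH no constant number of rounds does, even when every answer is exact.

\paragraph{Related work.} For the unconstrained problem, Grigorescu and Taziki \cite{GrigorescuT26} recently gave a linear-time approximation scheme that needs no predictions. For densest $k$-subgraph, Bhaskara et al.\ \cite{BhaskaraCCFV10} achieve the ratio $n^{-1/4-\epsilon}$, and Manurangsi \cite{Manurangsi17} showed that $n^{-1/(\log\log n)^c}$ is impossible under ETH. Our graph and the biclique count that analyzes it are adapted from his reduction.

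Noisy predictions of one fixed solution are known to help for Max-Cut, independent set, and other hard problems \cite{CohenAddadOGLP24,GhoshalMM25,BravermanDSW24,AamandCGSW25}. The lower bounds of \cite{GhoshalMM25} in that model rely on the predictions being very noisy. Predicted marginals, often called heatmaps, are common in neural solvers \cite{LiCK18,SunY23}, and Li, Chen, and Koltun \cite{LiCK18} observed that multiple optima make them diffuse. Rounding the low-order moments of a distribution over solutions is also the starting point of Barak, Kelner, and Steurer \cite{BarakKS14}. We are not aware of an earlier inapproximability result for dense subgraphs in which the true moments are part of the input.

Our lower bounds use ideas from zero-knowledge probabilistically checkable proofs (PCPs) \cite{DworkFKNS92,KilianPT97,GurOS25,ParkF26} and polynomial secret sharing \cite{Shamir79,BenOrGW88}. Gur, O'Connor, and Spooner \cite{GurOS25} showed that local transformations preserve zero knowledge, and a version of Theorem~\ref{thm:general} (Part~2) with sampled, approximate marginals could be based on their work. Broadbent and Grilo \cite{BroadbentG20} used local simulation to prove that consistency of quantum marginals is hard. We need two properties beyond the usual definition of zero knowledge. The probabilities must be computable exactly, and the honest proofs must account for \emph{all} optimal solutions. We give a short construction that has both.

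\paragraph{Our results.} We assume that $k\ge2$ and that $G$ has an edge. We write $\Opt$ for the optimal density and $L$ for the number of optimal solutions. Logarithms are in base $2$.

\begin{definition}
Let $\mu$ be a distribution over optimal solutions. The \emph{order-$t$ predictor} for $\mu$ is the table
\[
    p(A)=\Pr_{H\sim\mu}[A\subseteq H],\qquad A\subseteq V,\ |A|\le t.
\]
It is called \emph{perfect} if $\mu$ is the uniform distribution over all optimal solutions.
\end{definition}

Order $1$ is a node classifier, and order $2$ includes edge heatmaps. By inclusion--exclusion, order $t$ determines the joint distribution of any $t$ membership indicators. It therefore captures a model that can be queried again after up to $t-1$ decisions have been made.

\begin{theorem}[Main result 1]\label{thm:alg}
Let $t\ge1$.
\begin{enumerate}
\item Given the perfect order-$t$ predictor, one can find at most $k$ nodes with density at least
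\[
    \tfrac14\,L^{-1/t}\cdot\Opt
\]
in $O(m+tn)$ time, where reading or comparing predictions takes unit time.
\item Let $\mu$ be any distribution over optimal solutions, and let $\xi=\max_H\mu(H)\ge1/L$. Given the order-$t$ predictor for $\mu$ with additive error at most $\xi/4$ in each entry, one can find at most $k$ nodes with density at least $\frac18\xi^{1/t}\cdot\Opt$ in $n^{t+O(1)}$ time.
\end{enumerate}
\end{theorem}

For example, if $L\le n^a$, then any order $t>4a$ improves on the exponent $1/4$ of \cite{BhaskaraCCFV10}. The optimal solutions need not overlap, and the algorithms need not know $L$ or $\xi$.

Our central result says that a loss of this kind is necessary.

\begin{theorem}[Main result 2]\label{thm:hard}
There is an absolute constant $c$ for which the following holds. Consider deterministic algorithms that receive $G$, $k$, and the perfect order-$t$ predictor, and that return at most $k$ nodes.
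\begin{enumerate}
\item Assume ETH. Let $t$ be a constant, or let $t=\lceil(\log n)^\gamma\rceil$ for a rational constant $0<\gamma<1/c$. No algorithm with running time $n^{O(t)}$ always achieves density at least
\[
    (nL)^{-1/(t\log\log n)^c}\cdot\Opt.
\]
\item Assume Gap-ETH. Let $t$ be a constant and let $\delta(n)\to0$. No polynomial-time algorithm always achieves density at least $(nL)^{-\delta(n)}\cdot\Opt$.
\end{enumerate}
Both statements hold even if $G$ is promised to contain a $k$-clique.
\end{theorem}

As a function of $n$, and for constant $t$, this has the same form as Manurangsi's lower bound without predictions. As a function of $L$, it complements Theorem~\ref{thm:alg}: for constant $t$, a ratio of order $L^{-1/t}$ is achievable, while $L^{-o(1)}$ is not under Gap-ETH. We do not determine the best exponent.

The phenomenon is not special to dense subgraphs. Call a 3CNF formula \emph{$\epsilon$-unsatisfiable} if every assignment falsifies at least an $\epsilon$ fraction of its clauses. Clauses have at most three literals and may be repeated.

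\begin{definition}\label{def:local}
Consider a maximization problem whose solutions are strings over a fixed alphabet and can be evaluated in polynomial time. A gap $(\alpha,\beta)$ is \emph{locally hard} if for every $\epsilon>0$ there are a constant $R$ and a polynomial-time reduction as follows. Given a 3CNF formula $\psi$, the reduction outputs an instance and, for each coordinate of a solution, a lookup table on at most $R$ variables of $\psi$, such that:
\begin{enumerate}
\item the tables turn every satisfying assignment into a solution of value at least $\alpha$;
\item if $\psi$ is $\epsilon$-unsatisfiable, then every solution has value at most $\beta$.
\end{enumerate}
\end{definition}

This is the usual form of a long-code reduction. For such problems, the \emph{order-$t$ marginals} of a distribution are the joint distributions of all sets of $t$ coordinates.

\begin{theorem}[Main result 3]\label{thm:general}
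Assume $\mathrm{P}\ne\mathrm{NP}$, and let $t$ be a constant.
\begin{enumerate}
\item Let $\eta>0$. No polynomial-time algorithm, given a satisfiable 3CNF formula and the exact order-$t$ marginals of a uniformly random satisfying assignment, always satisfies a $7/8+\eta$ fraction of the clauses.
\item Let $(\alpha,\beta)$ be a locally hard gap. No polynomial-time algorithm, given an instance and the exact order-$t$ marginals of an arbitrary distribution over solutions of value at least $\alpha$, always finds a solution of value greater than $\beta$.
\end{enumerate}
\end{theorem}

The recent proof of the Unique Games Conjecture \cite{OpenAI26} computes its intended labels from constantly many parity equations, so it appears to be local too. Locality is not part of the theorem stated there, and we have not verified it in full. If it holds, Part~2 also covers the thresholds of \cite{KhotKMO07,Raghavendra08} for Max-Cut and general constraint satisfaction. None of our theorems depends on this.

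\paragraph{Application motivation.} Predictors are usually judged by their test loss. On our hard instances, and for constant $t$, the predictor with the smallest possible loss can be computed in time polynomial in $n$ from the description of the instance. Finding a dense subgraph remains hard. A worst-case guarantee for such a learned solver therefore needs an assumption beyond the quality of learning, such as consistent tie-breaking in the labels or a bound on the number of competing solutions. Theorem~\ref{thm:alg} quantifies both.

\paragraph{Paper organization.} Section~\ref{sec:algorithms} proves Theorem~\ref{thm:alg}. Section~\ref{sec:lower} builds certificates with known marginals and uses them to prove Theorems~\ref{thm:hard} and~\ref{thm:general}.

\section{Algorithms}\label{sec:algorithms}

\subsection{From a Small Superset to a Dense Subgraph}

Both algorithms use the predictor to find a small set $S$ that contains an entire optimal solution. They then call $\Peel(S)$, which repeatedly deletes a node of minimum degree from $G[S]$ and returns the densest nonempty set of size at most $k$ that it encounters. With a bucket queue, this takes $O(n+m)$ time. The analysis combines Charikar's argument \cite{Charikar00} with the trimming bound of \cite[Lemma~4]{BuiNV25}.

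\begin{lemma}\label{lem:peel}
If $S$ contains an optimal solution $H$ and $|S|\le\beta k$ with $\beta\ge1$, then $\Peel(S)$ has density at least $\Opt/(4\beta)$.
\end{lemma}

\begin{proof}
Every node of $H$ has at least $\Opt$ neighbors in $H$, since deleting it would otherwise give a denser feasible set. Let $S'$ be the current set just before the first node of $H$ is deleted. The minimum degree of $G[S']$ is at least $\Opt$, so $\ds(S')\ge\Opt/2$. This finishes the proof if $|S'|\le k$.

Deleting a node of minimum degree from a set of $r$ nodes removes at most a $2/r$ fraction of the edges. It therefore multiplies the density by at least $(r-2)/(r-1)$. If $|S'|>k$, the set of size $k$ reached later has density at least
\[
    \frac{k-1}{|S'|-1}\cdot\frac{\Opt}{2}\ge\frac{k/2}{\beta k}\cdot\frac{\Opt}{2}=\frac{\Opt}{4\beta}.\qedhere
\]
\end{proof}

\subsection{Learning-Augmented Algorithms with Many Optimal Solutions}

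For every $\mu$ and every set $A$ of fewer than $t$ nodes,
\begin{equation}\label{eq:sum}
    \sum_{v\in V}p(A\cup\{v\})=\mathbb{E}_{H\sim\mu}\big[\,|H|\cdot[A\subseteq H]\,\big]\le k\,p(A).
\end{equation}

\paragraph{Perfect Predictions.} Algorithm~\ref{alg:main} repeatedly commits to the \emph{least} likely node that is still possible. If this node is very unlikely, committing to it eliminates most optimal solutions. Otherwise, by \eqref{eq:sum}, few nodes are still possible. This is a variant of the halving argument used to isolate one member of a set family (see, e.g., \cite{WigdersonY12}).

\begin{algorithm}
\caption{Densest at-most-$k$ Subgraph from Marginals}\label{alg:main}
\KwIn{Graph $G$, integer $k$, and the perfect order-$t$ predictor $p$}
$A_0\gets\emptyset$\;
\For{$j=0,\dots,t-1$}{
    $S_j\gets\{v\in V: p(A_j\cup\{v\})>0\}$\;
    $A_{j+1}\gets A_j\cup\{v\}$, where $v\in S_j$ minimizes $p(A_j\cup\{v\})$\;
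}
\Return $\Peel(S_{t-1})$\;
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg} (Part 1)]
By induction, $p(A_j)>0$ for all $j$. The set $S_j$ is the union of the optimal solutions that contain $A_j$. Hence $S_0\supseteq\dots\supseteq S_{t-1}$, and $S_{t-1}$ contains an optimal solution.

For $A=A_j$, each positive term in \eqref{eq:sum} is at least $p(A_{j+1})$. Thus $|S_j|\le k\,p(A_j)/p(A_{j+1})$. Since $p(A_t)$ is a positive multiple of $1/L$,
\[
    |S_{t-1}|^t\le\prod_{j=0}^{t-1}|S_j|\le\frac{k^t}{p(A_t)}\le k^tL.
\]
Lemma~\ref{lem:peel} with $\beta=L^{1/t}$ gives the density bound. The algorithm reads $tn$ predictions and peels once.
\end{proof}

\paragraph{Noisy Predictions.} Let $\hat p$ be the given table. For every set $A$ of fewer than $t$ nodes, we sort the nodes in decreasing order of $\hat p(A\cup\{v\})$ and run $\Peel$ on every prefix. We return the best result. This takes $n^{t+O(1)}$ time.

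\begin{proof}[Proof of Theorem \ref{thm:alg} (Part 2)]
Choose $H^\star$ with $\mu(H^\star)=\xi$. Let $A_0=\emptyset$ and $A_{j+1}=A_j\cup\{v\}$, where $v\in H^\star$ minimizes $p(A_j\cup\{v\})$. Since $p(A_t)\ge\xi$, some $j<t$ satisfies
\[
    \sigma:=p(A_{j+1})\ge\xi^{1/t}p(A_j).
\]
Also $\sigma\ge\xi$, so every error is at most $\sigma/4$. The prefix $S=\{v:\hat p(A_j\cup\{v\})\ge3\sigma/4\}$ therefore contains $H^\star$, and each $v\in S$ has $p(A_j\cup\{v\})\ge\sigma/2$. By \eqref{eq:sum}, $|S|\le2k\xi^{-1/t}$. Lemma~\ref{lem:peel} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our reductions turn a formula into an instance together with a table of numbers. If the formula is satisfiable, the table is exactly the predictor, although it was computed without a satisfying assignment. If the formula is far from satisfiable, the instance has no good solution, so the table does not matter.

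We start from the following form of the PCP theorem. Call a formula \emph{$\Delta$-bounded} if every clause has three distinct variables and every variable occurs in at least one and at most $\Delta$ clauses.

\begin{fact}[\cite{Dinur07}, with the degree reduction of \cite{PapadimitriouY91}]\label{fact:pcp}
There are constants $\epsilon_0,\Delta,c_0>0$ and a polynomial-time algorithm that maps a 3CNF formula with $M_0$ clauses, for large $M_0$, to a $\Delta$-bounded formula with $M$ clauses, where $M_0\le M\le M_0\log^{c_0}M_0$. Satisfiable formulas stay satisfiable, and unsatisfiable ones become $\epsilon_0$-unsatisfiable.
\end{fact}

By the sparsification lemma \cite{ImpagliazzoPZ01}, ETH implies that satisfiability of $M_0$ clauses cannot be decided in time $2^{o(M_0)}$. We use Gap-ETH \cite{Dinur16,ManurangsiR17} in its bounded-occurrence form: for some constants $\epsilon_0,\Delta,\zeta>0$, no $O(2^{\zeta M})$-time algorithm distinguishes satisfiable from $\epsilon_0$-unsatisfiable $\Delta$-bounded formulas with $M$ clauses.

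\subsection{Certificates with Known Marginals}\label{sec:cert}

\paragraph{Certificates.} Fix a $\Delta$-bounded formula $\varphi$ and an integer $T\ge2$. Let $\F$ be a field of prime order $q$ with $100T<q\le200T$. Let $\Pol_D$ be the space of polynomials in $\F[X,Y]$ of degree at most $D$ in each variable.

Suppose that a clause $C$ has variables $i_1,i_2,i_3$, and that its $r$-th literal is true when variable $i_r$ equals $b_r\in\{0,1\}$. Put $P_C(x)=\prod_{r=1}^3(x_{i_r}-b_r)$. A \emph{certificate} consists of a polynomial $f_i\in\Pol_T$ for each variable and polynomials $g_C,h_C\in\Pol_{3T}$ for each clause such that, for every $C$,
\begin{equation}\label{eq:cert}
    P_C(f)=Xg_C+Yh_C.
\end{equation}

If \eqref{eq:cert} holds for $C$, evaluating at the origin shows that $f_{i_r}(0,0)=b_r$ for some $r$. Hence the Boolean assignment $x_i=[f_i(0,0)=1]$ satisfies every clause for which \eqref{eq:cert} holds.

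For $u\in\Pol_{3T}$ with $u(0,0)=0$, define
\[
    \Sol(u)=\{(g,h)\in\Pol_{3T}^2: Xg+Yh=u\}.
\]
Each monomial of $u$ is divisible by $X$ or by $Y$, so this set is nonempty. It is a coset of $\Sol(0)$, so its size does not depend on $u$. Consequently, if $\varphi$ is satisfiable, then certificates exist, and a uniformly random one is generated as follows.
\begin{enumerate}
\item Choose a uniformly random vector $x$ over $\F$ with $P_C(x)=0$ for all $C$.
\item Choose the $f_i\in\Pol_T$ independently and uniformly subject to $f_i(0,0)=x_i$.
\item Choose the pairs $(g_C,h_C)\in\Sol(P_C(f))$ independently and uniformly.
\end{enumerate}

A \emph{line} is a set $\{X=a\}$ or $\{Y=a\}$ with $a\ne0$, so no line contains the origin. Restricting a polynomial to a line means substituting $a$ for that variable. A \emph{cell} is a pair $(C,\lambda)$ of a clause and a line. Its \emph{view} consists of the restrictions of $f_{i_1},f_{i_2},f_{i_3},g_C,h_C$ to $\lambda$. A set $Q$ of cells is \emph{light} if, for each variable $i$, at most $T$ cells of $Q$ have a clause that contains $i$.

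\begin{lemma}\label{lem:sim}
Given $\varphi$ and a nonempty light set $Q$, one can compute a distribution exactly in time $q^{O(T^2|Q|)}\cdot|\varphi|^{O(1)}$. If $\varphi$ is satisfiable, it equals the joint distribution of the views of $Q$ in a uniformly random certificate.
\end{lemma}

\begin{proof}
Only the clauses that appear in $Q$, and their variables, matter. Let $\Lambda_C=\{\lambda:(C,\lambda)\in Q\}$ and $\Lambda_i=\bigcup_{C\ni i}\Lambda_C$. Associate the factor $1-X/a$ with the line $\{X=a\}$ and the factor $1-Y/a$ with $\{Y=a\}$. Let $W_C$ and $W_i$ be the products of these factors over $\Lambda_C$ and $\Lambda_i$. Both products lie in $\Pol_T$ because $Q$ is light. Each vanishes on its lines and equals $1$ at the origin.

Consider the following experiment, which makes sense for every $\varphi$. Choose the $f_i$ independently and uniformly from all of $\Pol_T$. For each clause, let $u_C=P_C(f)$ and independently choose $(g_C,h_C)$ uniformly from
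\[
    \Sol\big(u_C-u_C(0,0)\,W_C\big).
\]
Output the views of $Q$. The experiment involves at most $5|Q|$ polynomials with $O(T^2)$ coefficients each, so we can find its output distribution by enumeration within the stated time.

Now suppose that $\varphi$ is satisfiable, and fix the vector $x$ chosen in Step~1. Adding a multiple of $W_i$ to $f_i$ changes $f_i(0,0)$ by any desired amount and preserves the restrictions to $\Lambda_i$. Thus, for a uniformly random $f_i$, these restrictions are independent of $f_i(0,0)$. They have the same joint distribution in Step~2 as in the experiment.

Next, suppose that $u,u'\in\Pol_{3T}$ vanish at the origin and have the same restrictions to $\Lambda_C$. The distinct linear factors of $W_C$ all divide $u'-u$, so $u'-u=W_Cz$ with $z(0,0)=0$. Split the monomials of $z$ to write $z=Xz_1+Yz_2$. In each variable, the degrees of $W_Cz_1$ and $W_Cz_2$ are at most that of $W_Cz$, so both lie in $\Pol_{3T}$. Translation by $(W_Cz_1,W_Cz_2)$ is then a bijection from $\Sol(u)$ to $\Sol(u')$ that preserves restrictions to $\Lambda_C$.

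Hence the distribution of the restrictions to $\Lambda_C$ of a uniformly random element of $\Sol(u)$ depends only on the restrictions of $u$ to $\Lambda_C$. Both in Step~3 and in the experiment, these are the restrictions of $P_C(f)$. They are determined by the restrictions of the $f_i$, since $\Lambda_C\subseteq\Lambda_i$ for $i\in C$. In both processes the pairs $(g_C,h_C)$ are independent given $f$. The views therefore have the same distribution, for every $x$.
\end{proof}

\paragraph{A Boolean Description.} We next describe certificates by a system $\Phi$ of constraints on bits. Call $(\F\setminus\{0\})^2$ the \emph{grid}. Each cell $(C,\lambda)$ owns two kinds of bits.
\begin{itemize}
\item \emph{Table bits} give, in binary, the values of its five polynomials at the $q-1$ grid points of $\lambda$.
\item \emph{Gate bits} give the gate values of a circuit with fan-in two and size $T^{O(1)}$ on these table bits. The circuit checks that all values lie in $\{0,\dots,q-1\}$, that the five tables have degree at most $T$ or $3T$ as appropriate, and that \eqref{eq:cert} holds at each of the $q-1$ points.
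\end{itemize}
The constraints say that every gate is evaluated correctly, that every circuit outputs $1$, and that any two table bits describing the same digit of the same polynomial at the same point are equal. Each constraint involves at most three bits, and those with three bits lie within one cell. After padding with constant gates, the cells of each clause own the same total number $w=T^{O(1)}$ of bits.

\begin{lemma}\label{lem:bool}
The system $\Phi$ has the following properties.
\begin{enumerate}
\item Let $\mathcal C$ be a set of clauses. If some assignment to the bits owned by $\mathcal C$ satisfies all constraints among these bits, then $\mathcal C$ is satisfiable.
\item The solutions of $\Phi$ are in bijection with the certificates. Under this bijection, each bit is an efficiently computable function of the view of its cell.
\end{enumerate}
\end{lemma}

\begin{proof}
By the equality constraints, the assignment defines one function on the grid for each polynomial that occurs in $\mathcal C$. This function has degree at most $D$ on every line, where $D$ is $T$ or $3T$. Interpolating from $D+1$ horizontal lines gives a member of $\Pol_D$ that agrees with the function at $D+1$ points of every vertical line, and hence everywhere. This member is unique because $D<q-1$.

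For $C\in\mathcal C$, the two sides of \eqref{eq:cert} agree on the grid and have degree at most $3T+1<q-1$ in each variable, so they are equal. This proves Part~1. When $\mathcal C$ contains all clauses, it also shows that the table bits describe a unique certificate. Conversely, a certificate determines the table bits, these determine the gate bits, and all constraints hold.
\end{proof}

\subsection[Lower Bound for Densest At-Most-k Subgraph]{Lower Bound for Densest At-Most-$k$ Subgraph}

Let $\tau$ be an upper bound on the order of the predictor, and set $T=2\Delta\tau$. Suppose that $\varphi$ has $B\ell$ clauses. Split them into $\ell$ \emph{blocks} of $B$ clauses, so that each block owns $N=Bw$ bits of $\Phi$.

A \emph{literal} is a bit together with a value. A set of literals \emph{violates} a constraint if it contains a falsifying assignment to the bits of that constraint. We define the graph $G$ as follows.
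\begin{itemize}
\item A node is a set of $2\ell$ literals, obtained by choosing two distinct bits from each block and a value for each. The chosen bits form its \emph{domain}.
\item Distinct nodes $u,v$ are adjacent if $u\cup v$ gives no bit two values and violates no constraint.
\end{itemize}
Let $k=\binom N2^\ell$ be the number of domains. Then $n=4^\ell k$. Since $N\ge7$, we have $2^\ell\le n\le(2N^2)^\ell\le2^{N\ell}$.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $G$ has a $k$-clique, $\Opt=(k-1)/2$, and $L\le2^{N\ell}$. Moreover, there is a procedure that runs in time $n^{O(\tau)}2^{O(\tau^4\ell)}|\varphi|^{O(1)}$ on every $\varphi$ and outputs the perfect order-$\tau$ predictor whenever $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
For a solution $y$ of $\Phi$, the nodes that agree with $y$ form a $k$-clique $H_y$. A set of at most $k$ nodes has density at most $(k-1)/2$, with equality only for $k$-cliques. So the optimal solutions are exactly the $k$-cliques.

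Two nodes with the same domain are never adjacent. A $k$-clique therefore has one node for each domain, and its nodes agree with a single assignment $y$ to all bits. The bits of any constraint are covered by two distinct domains, so $y$ satisfies that constraint. The clique is thus $H_y$ for a solution $y$. By Lemma~\ref{lem:bool}, a uniformly random optimal solution corresponds to a uniformly random certificate, and $L\le2^{N\ell}$.

Let $A$ be a set of at most $\tau$ nodes. The event $A\subseteq H_y$ depends on at most $2\tau$ bits from each block. The cells that own these bits form a set $Q$ with $|Q|\le2\tau\ell$ and with at most $2\tau$ cells per clause. Each variable occurs in at most $\Delta$ clauses, so $Q$ is light. Lemma~\ref{lem:sim} now gives $p(A)$ exactly. The time bound follows from $T^2|Q|\log q=O(\tau^4\ell)$.
\end{proof}

The next lemma follows Manurangsi's method of counting bicliques \cite{Manurangsi17}. Taking exactly two bits from each block, which kept $Q$ light above, also lets us do the count one block at a time.

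\begin{lemma}\label{lem:no}
If $\varphi$ is $\epsilon$-unsatisfiable, then every nonempty set $U$ of at most $k$ nodes satisfies
\[
    \ds(U)\le\frac k2\cdot2^{-\Gamma},\qquad\text{where }\Gamma=\left\lfloor\frac{\epsilon^2\ell}{4N^9}\right\rfloor.
\]
\end{lemma}

\begin{proof}
Let $s=\lceil N^5/\epsilon\rceil$. A \emph{biclique} is a tuple of nodes $(u_1,\dots,u_s,v_1,\dots,v_s)$, with repetitions allowed, in which every $u_i$ is adjacent to every $v_{i'}$. Its \emph{type} is the pair of literal sets $\mathcal U=\bigcup_iu_i$ and $\mathcal V=\bigcup_iv_i$. There are at most $16^{N\ell}\le e^{3N\ell}$ types. Fix a type that occurs.

For a block $j$, consider the pairs of literals of $\mathcal U$ on two distinct bits of that block. Call such a pair \emph{allowed} if adding any one literal of $\mathcal V$ to it violates no constraint. Let $\alpha_j$ be the number of allowed pairs, and define $\beta_j$ symmetrically. Each $u_i$ and each $v_i$ uses an allowed pair in every block. So there are at most $\prod_j(\alpha_j\beta_j)^s$ bicliques of this type.

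Suppose that $\mathcal U$ has $a$ literals in block $j$ and $\mathcal V$ has $b$. If one side contains both literals of a bit, then the other side contains neither. Hence $a+b\le2N$. Since $a,b\ge2$, the AM--GM inequality gives
\begin{equation}\label{eq:block}
    \alpha_j\beta_j\le\binom a2\binom b2=\frac{ab\,(a-1)(b-1)}{4}\le\binom N2^2.
\end{equation}
Call the block \emph{full} if equality holds throughout. In a full block, $a=b=N$ and every pair of literals on either side is allowed. In particular, no such pair lies on a single bit. Each side then has exactly one literal of every bit of the block, and by adjacency the two sides have the same literal.

The type thus defines an assignment to the bits of the full blocks. We claim that it satisfies every constraint among these bits. For a constraint on at most two bits, the relevant literals lie in $u_i\cup v_{i'}$ for some $i,i'$, so the constraint holds. A constraint on three bits lies in one block. Two of its literals form an allowed pair of $\mathcal U$, and the third lies in $\mathcal V$, so this constraint also holds.

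By Lemma~\ref{lem:bool}, the clauses of the full blocks can be satisfied simultaneously. Hence at least $\epsilon\ell$ blocks are not full. For each of these, integrality in \eqref{eq:block} gives
\[
    \alpha_j\beta_j\le\binom N2^2-1\le\binom N2^2e^{-4/N^4}.
\]
Summing over all types, the number of bicliques in $G$ is at most
\begin{equation}\label{eq:count}
    e^{3N\ell}\cdot k^{2s}\cdot e^{-4\epsilon\ell s/N^4}\le k^{2s}e^{-N\ell}.
\end{equation}

Now let $r=|U|$ and $\rho=2e(U)/r^2$. Choose all nodes independently and uniformly from $U$. By two applications of Jensen's inequality, they form a biclique with probability
\[
    \mathbb E_{u_1,\dots,u_s}\Big[\Pr_v[v\text{ is adjacent to all }u_i]^s\Big]
    \ge\Big(\mathbb E_v\Big[\Pr_u[u\text{ is adjacent to }v]^s\Big]\Big)^s\ge\rho^{s^2}.
\]
By \eqref{eq:count}, $r^{2s}\rho^{s^2}\le k^{2s}e^{-N\ell}$. Using $r\le k$ and $2\le s\le2N^5/\epsilon$, we conclude that
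\[
    \ds(U)=\frac{\rho r}{2}\le\frac r2\left(\frac kr\right)^{2/s}e^{-N\ell/s^2}\le\frac k2\,e^{-\epsilon^2\ell/(4N^9)}\le\frac k2\cdot2^{-\Gamma}.\qedhere
\]
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem \ref{thm:hard} (Part 1)]
Suppose that an algorithm achieves the ratio $(nL)^{-\delta}$ in time $n^{O(t)}$ on graphs with a $k$-clique. Let $\varphi$ be a formula with $M$ clauses produced by Fact~\ref{fact:pcp}, with $M$ large. For $B\le M$ and $\tau$ to be chosen, let $\ell=\lceil M/B\rceil$. Add clauses on fresh variables until there are $B\ell$ clauses. The formula is then either satisfiable or $\epsilon$-unsatisfiable, where $\epsilon=\epsilon_0/2$.

Build $G$, compute the table of Lemma~\ref{lem:yes}, and run the algorithm on the entries of order at most $t$, stopping it at its time bound. Accept if it returns at most $k$ nodes with density greater than $\frac k22^{-\Gamma}$. Provided that $t\le\tau$, the total time is
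\begin{equation}\label{eq:time}
    2^{O(\tau^4M(\log N)/B)}\cdot M^{O(1)}.
\end{equation}
By Lemma~\ref{lem:no}, we never accept an $\epsilon$-unsatisfiable formula. For a satisfiable formula, the algorithm receives the perfect predictor. Since $nL\le2^{2N\ell}$, it returns density at least $\frac k42^{-2N\ell\delta}$. So we accept whenever
\begin{equation}\label{eq:gap}
    2N\ell\delta+1<\Gamma.
\end{equation}

Let $\tau=t$ if $t$ is a constant, and let $\tau=\lceil M^\gamma\rceil$ otherwise. Set $B=\tau^4\lceil\log M\rceil^{c_0+2}$. There is an absolute constant $c_1$ such that $\log M\le N\le(\tau\log M)^{c_1}$ for large $M$. We take $c=22c_1$.

Since $\gamma<1/c$, we have $N\le M^{1/20}$ for large $M$ in both cases. Hence $\ell\ge M/N\ge\sqrt M$, and $2^{\sqrt M}\le n\le(2N^2)^\ell\le2^M$. It follows that $t\le\tau\le t^2$ and $\log\log n\ge\frac12\log M$. Therefore
\[
    \delta=(t\log\log n)^{-c}\le(\tau\log M)^{-c/2}\le N^{-11}.
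\]
Because $\ell/N^{10}\ge M/N^{11}\ge1$, the left side of \eqref{eq:gap} is at most $3\ell/N^{10}$. The right side is at least $(\epsilon^2N/4-1)\,\ell/N^{10}$. Thus \eqref{eq:gap} holds for large $M$.

Finally, \eqref{eq:time} is $2^{O(M/\log^{c_0+1}M)}=2^{o(M_0)}$, which contradicts ETH.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard} (Part 2)]
Apply the same procedure, with $\tau=t$, to the formulas in Gap-ETH. Here $w$ is a constant. Choose the constant $B$ so large that \eqref{eq:time} is $O(2^{\zeta M})$. Then $N$ is a constant, so $\Gamma=\Omega(\ell)$, while $2N\ell\,\delta(n)=o(\ell)$. Hence \eqref{eq:gap} holds for large $M$, which contradicts Gap-ETH.
\end{proof}

\subsection{Lower Bounds for Other Problems}

We cannot simply feed $\Phi$ to a local reduction. Its gap shrinks as $T$ grows. A smaller gap increases the locality $R$, which in turn requires a larger $T$. We break this circle with a formula whose gap does not depend on $T$, using two standard tools.

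\begin{fact}[Polishchuk and Spielman \cite{PolishchukS94}, special case]\label{fact:ps}
Let $S\subseteq\F$ with $|S|\ge30D$. Let $F_1,F_2:S^2\to\F$ have degree at most $D$ on every horizontal line and on every vertical line, respectively. If they differ on less than a $1/100$ fraction of $S^2$, then some member of $\Pol_D$ differs from $F_1$ on at most a $1/50$ fraction of $S^2$.
\end{fact}

\begin{fact}[Assignment testers \cite{DinurR06,Dinur07}]\label{fact:tester}
There is an absolute constant $\kappa>0$ such that, for every Boolean function $F$, one can construct a 3CNF formula on the inputs $z$ of $F$ and auxiliary variables with the following properties. If $F(z)=1$, some setting of the auxiliary variables satisfies the formula. If $z$ has relative Hamming distance at least $\theta$ from $F^{-1}(1)$, every setting falsifies at least a $\kappa\theta$ fraction of the clauses.
\end{fact}

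\begin{lemma}\label{lem:robust}
There is an absolute constant $\epsilon_1>0$ such that, for every fixed $T$, a formula $\varphi$ from Fact~\ref{fact:pcp} can be turned in polynomial time into a 3CNF formula $\psi$ with the following properties.
\begin{enumerate}
\item Every certificate yields a satisfying assignment of $\psi$, in which each variable is a known function of the views of at most two cells.
\item If $\varphi$ is $\epsilon_0$-unsatisfiable, then $\psi$ is $\epsilon_1$-unsatisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a proof that lists one \emph{symbol} for each polynomial of a certificate and each line. The symbol is a univariate polynomial of degree at most $T$ or $3T$, as appropriate, and is meant to be the restriction to that line. A \emph{test} is given by a clause $C$ and a grid point. It reads the ten symbols for the five polynomials of $C$ on the two lines through the point. It checks that the two symbols of each polynomial agree at the point, and that the five values satisfy \eqref{eq:cert} there. A certificate passes all tests.

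Fix an arbitrary proof, and call a clause \emph{good} if less than a $1/100$ fraction of its tests fail. For a good clause, Fact~\ref{fact:ps} decodes the horizontal symbols of each of its five polynomials to a member of $\Pol_T$ or $\Pol_{3T}$, with error at most $1/50$. By the Schwartz--Zippel lemma, distinct members of $\Pol_{3T}$ agree on at most a $6T/(q-1)\le0.06$ fraction of the grid. So the decoding is unique, and good clauses that share a variable $i$ decode to the same $f_i$.

The decoded polynomials satisfy \eqref{eq:cert} on at least a $1-\frac1{100}-\frac5{50}=0.89$ fraction of the grid. Both sides have total degree at most $6T+1\le0.07(q-1)$, so \eqref{eq:cert} holds identically. Hence the good clauses can be satisfied simultaneously. If $\varphi$ is $\epsilon_0$-unsatisfiable, every proof therefore fails at least an $\epsilon_0/100$ fraction of the tests.

Now write the symbols as bit strings of a common length, and encode each with the Hadamard code, which has relative distance $1/2$. For each test, apply Fact~\ref{fact:tester}, with fresh auxiliary variables, to the function that accepts exactly the encodings of ten symbols that pass the test. For fixed $T$ there are finitely many such functions, so we can repeat clauses to give all these formulas the same number of clauses. Let $\psi$ be their conjunction.

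Given a certificate, encode its restrictions, and for each test use the lexicographically first satisfying setting of the auxiliary variables. The ten symbols of a test are the views of two cells, so Part~1 holds.

For Part~2, take any assignment to $\psi$ and decode each string to the symbol with the nearest encoding. Suppose that the decoded symbols fail a test. To reach an accepted input, one of the ten strings must change in at least a quarter of its positions. At least a $\kappa/40$ fraction of the clauses of that test are therefore false. We may take $\epsilon_1=\kappa\epsilon_0/4000$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} (Part 2)]
Take the reduction and the constant $R$ that Definition~\ref{def:local} gives for $\epsilon_1$. Only then set $T=2Rt$. Given a 3CNF formula, apply Fact~\ref{fact:pcp}, Lemma~\ref{lem:robust}, and this reduction.

If the formula is satisfiable, a uniformly random certificate yields a random solution of value at least $\alpha$. Each coordinate of this solution is a known function of at most $2R$ cells. So any $t$ coordinates depend on at most $T$ cells, and every set of at most $T$ cells is light. Lemma~\ref{lem:sim} computes all order-$t$ marginals exactly in polynomial time.

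If the formula is unsatisfiable, the same computation produces some table, and no solution has value greater than $\beta$. We could thus decide satisfiability by running the supposed algorithm up to its time bound and evaluating its output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} (Part 1)]
H{\aa}stad's reduction \cite[Theorem~6.5]{Hastad01} shows that the gap $(1,7/8+\eta/3)$ for Max-3SAT is locally hard. Indeed, its intended assignment consists of the long codes of the restrictions of a satisfying assignment to sets of constant size. The preliminary step that makes the formula regular only adds copies of variables and dummy variables.

Let $\psi'$ be the Max-3SAT instance built in the previous proof from this reduction. We modify it so that its only satisfying assignments are the intended ones. Add the bits and constraints of $\Phi$. For each variable of $\psi'$, add a circuit with fan-in two that computes its intended value from the table bits of at most $2R$ cells. Give each gate a new variable, and require that the gates are evaluated correctly and that the output equals the variable of $\psi'$.

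All added constraints involve at most three bits, so they can be written as clauses without further variables. Repeat the clauses of $\psi'$ until the added clauses make up at most an $\eta/3$ fraction of the formula.

By Lemma~\ref{lem:bool}, the satisfying assignments are now in bijection with the certificates, and each variable still depends on at most $2R$ cells. So Lemma~\ref{lem:sim} gives the exact order-$t$ marginals of a uniformly random satisfying assignment. If the original formula is unsatisfiable, no assignment satisfies more than a $7/8+2\eta/3$ fraction of the clauses. We conclude as in Part~2.
\end{proof}

\section{Conclusion}

We studied the densest at-most-$k$ subgraph problem with a predictor that describes all optimal solutions at once. Exact marginals of order $t$ give a $\frac14L^{-1/t}$ approximation in $O(m+tn)$ time. Under ETH, no constant order removes the almost-polynomial hardness of the problem. Some restriction on the multiplicity of solutions, or on the way ties are broken, is therefore needed for a constant-factor guarantee from such predictors.

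Two questions remain open. The first is to find the best exponent of $L$ for each $t$. The second is whether perfect predictors of constant order improve on the ratio $n^{-1/4}$ when the number of optimal solutions is unrestricted.

\begin{thebibliography}{99}

\bibitem{AamandCGSW25}
Anders Aamand, Justin~Y. Chen, Siddharth Gollapudi, Sandeep Silwal, and Hao Wu.
\newblock Improved approximations for hard graph problems using predictions.
\newblock In {\em ICML}, 2025.

\bibitem{BarakKS14}
Boaz Barak, Jonathan Kelner, and David Steurer.
\newblock Rounding sum-of-squares relaxations.
\newblock In {\em STOC}, 2014.

\bibitem{BenOrGW88}
Michael Ben-Or, Shafi Goldwasser, and Avi Wigderson.
\newblock Completeness theorems for non-cryptographic fault-tolerant distributed computation.
\newblock In {\em STOC}, 1988.

\bibitem{BhaskaraCCFV10}
Aditya Bhaskara, Moses Charikar, Eden Chlamtac, Uriel Feige, and Aravindan Vijayaraghavan.
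\newblock Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph.
\newblock In {\em STOC}, 2010.

\bibitem{BravermanDSW24}
Vladimir Braverman, Prathamesh Dharangutte, Vihan Shah, and Chen Wang.
\newblock Learning-augmented maximum independent set.
\newblock In {\em APPROX/RANDOM}, 2024.

\bibitem{BroadbentG20}
Anne Broadbent and Alex~B. Grilo.
\newblock QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge.
\newblock In {\em FOCS}, 2020.

\bibitem{BuiNV25}
Thai Bui, Luan Nguyen, and Hoa~T. Vu.
\newblock Fast and simple densest subgraph with predictions.
\newblock arXiv:2505.12600, 2025.

\bibitem{Charikar00}
Moses Charikar.
\newblock Greedy approximation algorithms for finding dense components in a graph.
\newblock In {\em APPROX}, 2000.

\bibitem{CohenAddadOGLP24}
Vincent Cohen-Addad, Tommaso d'Orsi, Anupam Gupta, Euiwoong Lee, and Debmalya Panigrahi.
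\newblock Learning-augmented approximation algorithms for maximum cut and related problems.
\newblock In {\em NeurIPS}, 2024.

\bibitem{Dinur07}
Irit Dinur.
\newblock The PCP theorem by gap amplification.
\newblock {\em J. ACM}, 54(3), 2007.

\bibitem{Dinur16}
Irit Dinur.
\newblock Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
\newblock ECCC TR16-128, 2016.

\bibitem{DinurR06}
Irit Dinur and Omer Reingold.
\newblock Assignment testers: Towards a combinatorial proof of the PCP theorem.
\newblock {\em SIAM J. Comput.}, 36(4), 2006.

\bibitem{DworkFKNS92}
Cynthia Dwork, Uriel Feige, Joe Kilian, Moni Naor, and Shmuel Safra.
\newblock Low communication 2-prover zero-knowledge proofs for NP.
\newblock In {\em CRYPTO}, 1992.

\bibitem{GhoshalMM25}
Suprovat Ghoshal, Konstantin Makarychev, and Yury Makarychev.
\newblock Constraint satisfaction problems with advice.
\newblock In {\em SODA}, 2025.

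\bibitem{Goldberg84}
Andrew~V. Goldberg.
\newblock Finding a maximum density subgraph.
\newblock Technical Report UCB/CSD-84-171, University of California, Berkeley, 1984.

\bibitem{GrigorescuT26}
Elena Grigorescu and Mehrshad Taziki.
\newblock A linear-time approximation scheme for the densest subgraph problem.
\newblock arXiv:2608.11094, 2026.

\bibitem{GurOS25}
Tom Gur, Jack O'Connor, and Nicholas Spooner.
\newblock A zero-knowledge PCP theorem.
\newblock In {\em STOC}, 2025. arXiv:2411.07972.

\bibitem{Hastad01}
Johan H{\aa}stad.
\newblock Some optimal inapproximability results.
\newblock {\em J. ACM}, 48(4), 2001.

\bibitem{ImpagliazzoPZ01}
Russell Impagliazzo, Ramamohan Paturi, and Francis Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{KhotKMO07}
Subhash Khot, Guy Kindler, Elchanan Mossel, and Ryan O'Donnell.
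\newblock Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?
\newblock {\em SIAM J. Comput.}, 37(1), 2007.

\bibitem{KhullerS09}
Samir Khuller and Barna Saha.
\newblock On finding dense subgraphs.
\newblock In {\em ICALP}, 2009.

\bibitem{KilianPT97}
Joe Kilian, Erez Petrank, and G{\'a}bor Tardos.
\newblock Probabilistically checkable proofs with zero knowledge.
\newblock In {\em STOC}, 1997.

\bibitem{LiCK18}
Zhuwen Li, Qifeng Chen, and Vladlen Koltun.
\newblock Combinatorial optimization with graph convolutional networks and guided tree search.
\newblock In {\em NeurIPS}, 2018.

\bibitem{Manurangsi17}
Pasin Manurangsi.
\newblock Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph.
\newblock In {\em STOC}, 2017.

\bibitem{ManurangsiR17}
Pasin Manurangsi and Prasad Raghavendra.
\newblock A birthday repetition theorem and complexity of approximating dense CSPs.
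\newblock In {\em ICALP}, 2017.

\bibitem{OpenAI26}
OpenAI.
\newblock The Unique Games Theorem.
\newblock Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{PapadimitriouY91}
Christos~H. Papadimitriou and Mihalis Yannakakis.
\newblock Optimization, approximation, and complexity classes.
\newblock {\em J. Comput. Syst. Sci.}, 43(3), 1991.

\bibitem{ParkF26}
Inhyuk Park and Chenglin Fan.
\newblock Zero knowledge for free up to linear query bounds: Quasilinear-size constant-query zero-knowledge PCPs.
\newblock arXiv:2610.29066, 2026.

\bibitem{PolishchukS94}
Alexander Polishchuk and Daniel~A. Spielman.
\newblock Nearly-linear size holographic proofs.
\newblock In {\em STOC}, 1994.

\bibitem{Raghavendra08}
Prasad Raghavendra.
\newblock Optimal algorithms and inapproximability results for every CSP?
\newblock In {\em STOC}, 2008.

\bibitem{Shamir79}
Adi Shamir.
\newblock How to share a secret.
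\newblock {\em Commun. ACM}, 22(11), 1979.

\bibitem{SunY23}
Zhiqing Sun and Yiming Yang.
\newblock DIFUSCO: Graph-based diffusion solvers for combinatorial optimization.
\newblock In {\em NeurIPS}, 2023.

\bibitem{WigdersonY12}
Avi Wigderson and Amir Yehudayoff.
\newblock Population recovery and partial identification.
\newblock In {\em FOCS}, 2012.

\end{thebibliography}

\end{document}
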